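# The maximum weight $\mathcal F$-free subgraph problem for chordal graphs

Claude

*Autonomous unpublished manuscript*

For every finite set $\mathcal F$ of connected graphs, we determine the complexity of finding a heaviest induced subgraph of a vertex-weighted chordal graph that contains no induced member of $\mathcal F$. The problem is either polynomially solvable or NP-hard, and a finite test on $\mathcal F$ tells which. We also settle the case of a single forbidden chordal graph $H$, connected or not. The weighted problem is polynomially solvable if $H$ is a disjoint union of equal complete graphs or a disjoint union of three-vertex paths, and it is NP-hard otherwise.

*Keywords:* Chordal graph, node-deletion problem, dichotomy

## 1. Introduction

Graphs in this paper are finite and simple. For a set $U$ of vertices of a graph $G$, we write $G(U)$ for the induced subgraph, $\alpha(U)$ for the largest size of an independent subset, and $N[U]$ for $U$ together with its neighbors. A *clique* is any set of pairwise adjacent vertices. Two disjoint sets are *joined* if all edges between them are present, and *apart* if none is. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. A graph, or a set of vertices, is *$\mathcal F$-free* if it has no induced subgraph isomorphic to a member of $\mathcal F$.

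For a fixed $\mathcal F$ we study the problem $\mathrm{Max}(\mathcal F)$: given a chordal graph with positive integer weights $w$ on its vertices, find an $\mathcal F$-free set of maximum weight.

Such node-deletion problems were classified for general graphs by Lewis and Yannakakis [8], and for bipartite graphs by Yannakakis [10]. For chordal graphs, to our knowledge, only individual cases have been decided. Yannakakis and Gavril [11] showed that, for fixed $k$, one can find in polynomial time a largest $k$-colorable subgraph and a largest subgraph covered by $k$ cliques. These are the cases $\mathcal F=\{K_{k+1}\}$ and $\mathcal F=\{(k+1)K_1\}$. Cao, Ke, Otachi and You [2] began a systematic study and decided a number of other target classes. Recently Cao and Li [3] gave a polynomial algorithm for the three-vertex path $P_3$.

We give a classification for all finite sets of connected graphs. Members that are not chordal can be ignored. Until Section 4, therefore, $\mathcal F$ is a nonempty finite set of connected chordal graphs, $h$ is the largest order of a member, and $\Pi$ is the class of $\mathcal F$-free chordal graphs. Note that $\Pi$ is closed under disjoint union.

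There are four sources of hardness. Three of them are families of graphs. A *complete split graph* is a clique joined to an independent set. A *spider* is a clique with one pendant vertex attached to each of its vertices. A *thick path* is a sequence of nonempty cliques in which consecutive cliques are joined and all other pairs are apart.

For the fourth, take $F\in\mathcal F$, a partition of its vertices into $Z$ and $Y$, and a reflexive relation $\to$ on $Y$. The graph $F_n$ consists of $Z$ and the *layers* $Y\times\{i\}$, $1\le i\le n$. Together with any one layer, $Z$ induces $F$. For $i<j$, the vertices $(y,i)$ and $(y',j)$ are adjacent exactly when $y\to y'$. Thus every *column* $\{y\}\times\{1,\dots,n\}$ is a clique. A set of vertices of $F_n$ is *thin* if it has at most one vertex in each layer. We call $(F,Y,\to)$ a *twist* if, for every $n$, the graph $F_n$ is chordal and its thin sets are $\mathcal F$-free.

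A hole meets each column at most twice, so it suffices to check this for one $n\ge2h$. In a twist $Y$ is nonempty. Also, since $F_2$ has no hole of length four, distinct $y,y'\in Y$ satisfy the following.

(1) If they are adjacent in $F$, at least one of $y\to y'$ and $y'\to y$ holds. If they are not adjacent, at most one holds.

We call $\mathcal F$ *wild* if at least one of the following is true, and *tame* otherwise:

- (a) $\Pi$ contains all complete split graphs;
- (b) $\Pi$ contains all spiders;
- (c) $\Pi$ contains all thick paths;
- (d) $\mathcal F$ has a twist.

Each condition is a finite test on $\mathcal F$. We prove that $\mathrm{Max}(\mathcal F)$ is polynomially solvable when $\mathcal F$ is tame (Theorem 2.3) and NP-hard when $\mathcal F$ is wild (Theorem 3.3). Theorem 4.1 treats one forbidden graph, which may be disconnected. The reductions use polynomially bounded weights. We do not classify the unweighted problems, or larger families with disconnected members.

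We use the following standard facts [4,5]. A chordal graph is the intersection graph of subtrees $T_v$ of a tree $T$, which can be found in polynomial time. We speak of *nodes* of $T$ and *vertices* of $G$. Pairwise intersecting subtrees have a common node. Every set $U$ can be covered by $\alpha(U)$ cliques. The neighborhoods that the vertices of one clique have in a disjoint clique are nested. Gluing two chordal graphs along a clique gives a chordal graph.

## 2. Polynomial cases

Throughout this section $\mathcal F$ is tame, and *bounded* means bounded independently of the input graph. The algorithm of [11] records the intersection of the solution with a clique. Here this intersection can be large, and we need two lemmas to deal with it. The first confines the large cliques of a solution to parts of bounded independence number.

**Lemma 2.1.** *There are constants $b$ and $c$ such that every graph in $\Pi$ has the following properties.*

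(i) *There is no matching of $c$ edges between a clique and an independent set disjoint from it.*

(ii) *Some set $B$ meets every clique in at most $b$ vertices, and every component $K$ left by deleting $B$ satisfies $\alpha(N[K])\le b$.*

**Proof.** Choose $n$ so that $\Pi$ omits the complete split graph with both parts of size $n$, the spider on a clique of size $n$, and the thick path with $n$ cliques of size $n$.

Consider a matching as in (i), with edges $q_is_i$ and the $q_i$ in the clique. If $c$ is large, Ramsey's theorem gives $2n$ of these edges such that the adjacency of $q_i,s_j$ is the same for all $i<j$, and so is that of $q_j,s_i$. If both are absent we have the omitted spider, and otherwise the omitted complete split graph. This proves (i).

Call a vertex *high* if it has more than $c^3$ independent neighbors, and *low* otherwise. Suppose that $c$ high vertices form a clique. We can give them pairwise disjoint independent sets of $c^2$ neighbors each, outside this clique. Any two of these sets induce a forest, and so have fewer than $2c^2$ edges between them. If one vertex is drawn at random from each set, the expected number of edges among those drawn is less than one. Some draw is therefore independent, contrary to (i). Hence a clique has fewer than $c$ high vertices.

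Next let $Q$ be a clique of low vertices and let $I\subseteq N[Q]$ be independent. Take a maximal matching between $Q$ and $I-Q$. Every vertex of $I-Q$ has a matched neighbor in $Q$, so $|I|\le(c-1)c^3+1\le c^4$. Covering by cliques, we obtain

$$\alpha(N[X])\le c^4\alpha(X)\quad\text{for every set $X$ of low vertices.}\tag{2}$$

Take a maximal independent set in the graph of low vertices, and assign each low vertex to a member equal or adjacent to it. Partition each resulting group into at most $c^3$ cliques, called *cells*. Two cells *touch* if an edge runs between them. The members to which touching cells are assigned are within distance three in the graph of low vertices. By (2), a cell therefore touches at most $\Delta=c^{15}$ others.

Put $m=(\Delta+1)^n+1$, and let $k$ be large in terms of $m$ and $n$. Two cells are *tied* if $k$ vertices of one are joined to $k$ vertices of the other. If touching cells are not tied, then, since neighborhoods are nested, at most $2k$ vertices cover the edges between them. Let $B$ consist of these covers and the high vertices. A clique meets at most $\Delta+1$ cells, so it has at most $c+2k\Delta(\Delta+1)$ vertices in $B$.

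The cells that meet a component $K$ are connected by ties. Suppose that there are at least $m$ of them. Then some sequence of at most $m$ cells, each tied to the next, has its ends more than $n$ touching steps from each other. List in order the two $k$-sets of each tie. This gives at most $2m$ cliques, and the union of any two consecutive ones is a clique. Shrink them to be pairwise disjoint. Using the bipartite Ramsey theorem, shrink them further to size $n$ so that every pair is joined or apart. A shortest sequence of joined sets from the first to the last is a thick path with more than $n$ cliques, a contradiction. Thus $\alpha(K)<m$, and (2) gives (ii). □

The second lemma handles a part of bounded independence number. It rests on a theorem of a kind first proved by Gyárfás and Lehel [6]. We use Alon's form [1]: *if a finite family of nonempty sets, each a union of at most $d$ closed real intervals, has no $\nu+1$ pairwise disjoint members, then $2d^2\nu$ points suffice to meet all its members.*

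**Lemma 2.2.** *Fix $r$. Given a chordal graph, we can list in polynomial time $\mathcal F$-free sets such that every $\mathcal F$-free set $U$ with $\alpha(U)\le r$ is contained in one of them.*

**Proof.** Some set of at most $r$ nodes meets $T_v$ for every $v\in U$. We try all such sets. Discard the vertices whose subtrees miss the chosen nodes, and restrict $T$ to the smallest subtree containing these nodes. This preserves adjacency, because pairwise intersecting subtrees have a common node.

Call the chosen nodes and the branching nodes *joints*. They divide the tree into fewer than $2r$ paths, which we regard as real segments and call *lines*. The *shape* of $v$ is the set of joints in $T_v$. If $T_v$ contains exactly one end of a line, the point where it stops is the *coordinate* of $v$ on that line. Extending the subtrees slightly, we make the coordinates on each line distinct and interior. Adjacency is then determined by the shapes and the order of the coordinates. We also add one line, having no effect on adjacency, on which all vertices receive distinct coordinates.

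The *pattern* of a tuple of distinct vertices consists of their shapes and the order of their coordinates on each line. Fix the pattern $\pi$ of a tuple inducing some $F\in\mathcal F$. There are boundedly many such patterns.

Let $x$ be a tuple of vertices of $U$, with repetitions allowed, having the shapes prescribed by $\pi$. A pair of its coordinates on one line is *wrong* if it is not in the strict order prescribed by $\pi$. Let $D(x)$ be the union of the closed intervals spanned by the wrong pairs, the lines being laid out disjointly. The number of these intervals is bounded. Moreover $D(x)\ne\emptyset$, since otherwise the entries of $x$ are distinct and induce $F$.

We claim that only boundedly many of the sets $D(x)$ can be pairwise disjoint. Otherwise Ramsey's theorem gives tuples $x^1,\dots,x^n$, with $n=2h+1$ and pairwise disjoint $D(x^i)$, that are *homogeneous*: the comparison between a given coordinate of $x^i$ and a given coordinate of $x^j$ on the same line depends only on the sign of $i-j$.

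Index the entries by the vertices of $F$. Let $Z$ be the set of entries whose value is the same in all tuples, and let $Y$ be the rest. By homogeneity on the added line, a vertex occurring in two tuples occurs only in entries of $Z$. Different entries of $Z$ have different values, since otherwise they would contribute a common point to all the $D(x^i)$.

For $i\ne j$, the set $D(x^i)$ contains no coordinate of $x^j$. Indeed, if it did, with $i<j$ say, then by homogeneity the corresponding coordinate of $x^3$ would lie in both $D(x^1)$ and $D(x^2)$.

Now correct each tuple. On every line, redistribute its coordinates among its entries in the order prescribed by $\pi$, separating equal values by a tiny amount. This produces subtrees that induce $F$. Two coordinates on opposite sides of a point outside $D(x^i)$ are already in the right order. Hence, apart from the tiny separation, each coordinate stays fixed or moves within a component of $D(x^i)$. The subtrees of $Z$ therefore do not change, and neither does any comparison between coordinates of different tuples.

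Define $y\to y'$ to mean that entry $y$ of $x^1$ is adjacent to entry $y'$ of $x^2$. This relation is reflexive, because vertices of the same shape share a joint. The intersection graph of the corrected subtrees is $F_n$, which is consequently chordal. A thin set induces the same graph as the corresponding original vertices of $U$, and so it is $\mathcal F$-free. We have found a twist, and this contradiction proves the claim.

By [1], a bounded set of points, called *marks*, meets every $D(x)$ for every $\pi$. Call two vertices *alike* if they have the same shape and their coordinates compare in the same way ($<$, $=$ or $>$) with every mark. Let $C$ be the set of vertices alike to a member of $U$.

Suppose that a tuple in $C$ induces a member of $\mathcal F$, and let $\pi$ be its pattern. Replace each entry by an alike member of $U$. Some wrong pair of the new tuple spans a mark. The same pair is then wrong in the old tuple, which is absurd. Thus $C$ is $\mathcal F$-free, and it contains $U$.

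There are polynomially many ways to place the marks relative to the coordinates. For each, there are boundedly many classes of alike vertices. We list all unions of classes that are $\mathcal F$-free. □

We can now describe the algorithm. Like that of [11], it works from the leaves of $T$ to a root. For a node $t$, let $S_t$ be the set of vertices whose subtrees contain both $t$ and its parent; for the root this set is empty. Let $V_t$ be the set of vertices whose subtrees lie entirely at or below $t$. Then $N[V_t]\subseteq V_t\cup S_t$.

For sets $P,P'$ disjoint from $A$, we say that $P'$ is a *copy of $P$ over $A$* if some isomorphism from $G(A\cup P)$ to $G(A\cup P')$ fixes $A$ pointwise. Two sets have the same *type over $A$* if every subset of at most $h$ vertices of either has a copy over $A$ in the other. When $|A|$ is bounded there are boundedly many types, and they can be computed in polynomial time.

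For every $t$ and every $X\subseteq S_t$ with $|X|\le b$, we compute a table of subsets of $V_t$, at most one of each type over $X$, with the following property.

(3) If $U$ is $\mathcal F$-free and $U\cap S_t=X$, then some entry $P$ has $w(P)\ge w(U\cap V_t)$ and makes $(U-V_t)\cup P$ an $\mathcal F$-free set.

Whether this last set is $\mathcal F$-free depends on $P$ only through its type. So it is enough to generate polynomially many candidates satisfying (3) and to keep a heaviest one of each type. The heaviest $\mathcal F$-free entry at the root is then optimal.

Assume that the tables below $t$ are known, and consider a set $U$ as in (3). We first describe its structure. If $R$ is a subtree with top node $t$, a node *hangs from* $R$ when it lies outside $R$ and its parent lies in $R$.

Let $R$ consist of the nodes reached from $t$ by descending only to nodes $s$ with $|U\cap S_s|>b$. Let $U_R$ be the set of members of $U$ whose subtrees meet $R$. Then $\alpha(U_R)\le b$. This is clear if $R=\{t\}$. Otherwise apply Lemma 2.1(ii) to $G(U)$. Each edge of $R$ lies in the subtree of a vertex of $U-B$. These vertices belong to one component left by deleting $B$, and the closed neighborhood of that component contains $U_R$.

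Let $A$ consist of $X$ and the members of $U_R$ that have a neighbor in $U-U_R$. Each $v\in A-X$ has such a neighbor in some $V_s$, where $s$ hangs from $R$; here $v\in S_s$ and $|U\cap S_s|\le b$. Repeatedly pick such a $v$ with its neighbor, and discard the members of $S_s$. This matches at least $|A-X|/b$ vertices of $U_R$ to an independent set. Since $b$ cliques cover $U_R$, Lemma 2.1(i) gives $|A|\le b+b^2c$.

Put $K=U_R-A$, and let $R'$ be the union of $R$ and the subtrees $T_v$ with $v\in K$. As $K$ has no neighbor in $U-U_R$, the members of $U$ whose subtrees meet $R'$ are exactly those of $A\cup K$. If $s$ hangs from $R'$, then $U\cap S_s=A\cap S_s$. This set has at most $b$ members, because their subtrees all contain the edge at which the path from $t$ to $s$ leaves $R$.

We may therefore apply (3) at these nodes one after another. Without losing weight, we may assume that each *branch* $U\cap V_s$ is an entry of the table for $s$ and $A\cap S_s$.

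The *kind* of a branch, or of any such entry, is the set $A\cap S_s$ together with its type over this set. A kind is *frequent* if at least $h$ branches have it. Branches of other kinds are *rare*, and their number is bounded.

Let $O=U-(A\cup K)$. Choose a set $M\subseteq O$ of bounded size that contains a copy over $A$ of every subset of $O$ with at most $h$ vertices. Since $\alpha(A\cup K\cup M)$ is bounded, some set $C$ listed by Lemma 2.2 contains $A\cup K\cup M$. Put

$$K^*=(C\cap V_t)-(A\cup N[M]).$$

Then $K\subseteq K^*$.

The algorithm tries all possibilities for $A$, $M$, $C$, the set of frequent kinds, and the rare branches with their nodes. There are polynomially many. For each node $s$ below $t$ it defines a set $P_s$. If $s$ carries a rare branch, $P_s$ is that branch. Otherwise $P_s$ is a heaviest entry of a frequent kind in the table for $s$ and $A\cap S_s$, or is empty if there is none.

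It then considers the subtrees $R''$ with top node $t$ that meet $T_v$ for every $v\in A$ and from which all nodes of rare branches hang. Among these it finds one maximizing the weight of the candidate

$$P=(A-X)\ \cup\ \{v\in K^*:T_v\subseteq R''\}\ \cup\bigcup_{s\text{ hangs from }R''}P_s .$$

This takes polynomial time. The indicator that $s$ hangs from $R''$ is the indicator of its parent minus its own, so $w(P)$ is linear in the indicators of the selected nodes and the selected vertices of $K^*$. Each constraint either fixes an indicator or is an implication: a node requires its parent, and a vertex requires the nodes of its subtree. This is a maximum weight closure problem, which one minimum cut solves [9]. The step corresponds to the supermodular maximization that Cao and Li [3] use for $P_3$.

For the correct choices, $R'$ is one of the subtrees considered, so $w(P)\ge w(U\cap V_t)$. It remains to show that $(U-V_t)\cup P$ is $\mathcal F$-free. Write this set as $A\cup K''\cup O''$, where $K''$ is the selected part of $K^*$. Then $K''$ is apart from $O''$. The set $O''$ consists of $U-(V_t\cup X)$ and the selected sets $P_s$, and these parts are pairwise apart. The neighbors of $P_s$ in $A$ lie in $S_s$.

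Suppose that a member of $\mathcal F$ occurs. It meets at most $h$ of the sets $P_s$. Those of frequent kinds can be matched with distinct original branches of the same kinds. Hence its part in $O''$ has a copy over $A$ in $O$, and so also in $M$. Since $K''$ is apart from $M$, the same member of $\mathcal F$ occurs in $A\cup K''\cup M\subseteq C$, a contradiction. This establishes (3) and proves the following theorem.

**Theorem 2.3.** *If a nonempty finite set $\mathcal F$ of connected chordal graphs is tame, then $\mathrm{Max}(\mathcal F)$ is solvable in polynomial time.*

As an example we extend the result of [3], which is the case $k=1$ below.

**Corollary 2.4.** *For fixed $k$, one can find in polynomial time a heaviest induced subgraph of a chordal graph in which every component is covered by $k$ cliques.*

**Proof.** Let $\mathcal F$ consist of the minimal connected chordal graphs with $k+1$ independent vertices. Such a graph is a path on $2k+1$ vertices, or it has diameter less than $2k$ and is spanned by $k$ shortest paths. So $\mathcal F$ is finite. Clearly (a), (b) and (c) fail.

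Suppose that there is a twist, and fix $k+1$ independent vertices of $F$. Form a thin set from $Z$ and many successive rounds, each listing all of $Y$ in distinct layers. By (1) this set is connected, so $k$ cliques cover it. In each round, two representatives of the fixed vertices fall in one clique, and both come from $Y$. The same pair $y,y'$ and the same clique occur in two rounds. Then $y\to y'$ and $y'\to y$, contrary to (1). □

## 3. NP-hard cases

All our reductions start from the maximum independent set problem in a graph $\Gamma$ with at least three edges and no isolated vertices. The vertices of the graph we construct are *optional* or *compulsory*. An optional vertex has weight one, and a compulsory vertex outweighs all optional ones together. The compulsory vertices will form a feasible set, so every optimal solution contains them.

An *encoding* of $\Gamma$ is a chordal graph whose vertices are partitioned into a set $W_0$ and nonempty connected sets $W_a$, one for each vertex $a$ of $\Gamma$. We require that $W_0\cup\bigcup_{a\in S}W_a$ be $\mathcal F$-free exactly when $S$ is independent in $\Gamma$. The next lemma forces each $W_a$ to be kept or deleted as a whole. Its use of a smallest forbidden attachment follows the method of [8].

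**Lemma 3.1.** *If $\Pi$ contains all complete graphs and encodings can be constructed in polynomial time, then $\mathrm{Max}(\mathcal F)$ is NP-hard.*

**Proof.** Suppose first that gluing two members of $\Pi$ at a vertex always gives a member of $\Pi$. Let $F$ be a smallest member of $\mathcal F$. It has an edge. Make $V(\Gamma)$ a clique of optional vertices, and for each edge of $\Gamma$ glue a copy of $F$ along that edge, with its other vertices compulsory. An independent set of $\Gamma$ leaves a clique with proper induced subgraphs of $F$ glued at single vertices or added disjointly. This graph is in $\Pi$. Any other subset of $V(\Gamma)$ leaves a copy of $F$, so this is the required reduction.

Otherwise, choose $A,B\in\Pi$ whose gluing at a vertex $v$ is not in $\Pi$, with $B$ as small as possible. Gluing a smaller member of $\Pi$ to any member of $\Pi$ at a vertex then stays within $\Pi$. The vertex $v$ has a neighbor $y$ in $B$, since $\Pi$ is closed under disjoint union.

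Take an encoding and a spanning tree of each $W_a$. For each tree edge $pq$, add a vertex $s$ adjacent to $p$ and $q$. Glue a copy of $A$ by identifying $v$ with $s$. Glue two copies of $B$ by identifying $vy$ with $sp$ and with $sq$. The result is chordal. The vertices $s$ and those of the sets $W_a$, $a\in V(\Gamma)$, are optional, and all others are compulsory.

A solution cannot contain $s$ together with $p$ or $q$. If it keeps all of $W_a$, it therefore has exactly $|W_a|$ optional vertices belonging to $a$. If it omits a vertex of $W_a$, root the spanning tree there and pair each $s$ with the lower end of its edge. This shows that it has at most $|W_a|-1$. The vertices $a$ for which $W_a$ is kept whole are independent in $\Gamma$. So the number of optional vertices is at most

$$\alpha(\Gamma)+\sum_{a}(|W_a|-1).$$

Conversely, let $S$ be a maximum independent set. Keep $W_a$ for $a\in S$, and keep the vertices $s$ belonging to every $a\notin S$. What remains of the encoding is in $\Pi$ and has copies of $B-v$ glued at single vertices. The rest is a disjoint union of copies of $A-v$ and copies of $A$ with two copies of $B-y$ glued at $v$. By the choice of $B$ the whole graph is in $\Pi$, and it attains the bound. □

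Three of the four encodings come from one argument. Suppose that we have a class of finite structures, called *pieces*, from which vertices can be deleted and which can be concatenated associatively. Each piece $P$ determines a chordal graph $\langle P\rangle$ containing its vertices. Deleting vertices commutes with concatenation and with the passage to $\langle P\rangle$. Call $P$ *good* if $\langle P\rangle\in\Pi$, and *bad* otherwise.

**Lemma 3.2.** *Let $\mathcal A_0$ be a class of good pieces that contains the empty piece and is closed under concatenation. It extends to a class $\mathcal A$ of good pieces, closed under concatenation and deletion, with the following property. For every $J\notin\mathcal A$ there are pieces $P,Q$ such that $PJQ$ is bad, while $PAQ$ is good for all $A\in\mathcal A$.*

**Proof.** Let $\mathcal A$ be a maximal class of good pieces that contains $\mathcal A_0$ and is closed under concatenation. By maximality it is closed under deletion. For $J\notin\mathcal A$, some product $A_0JA_1\cdots JA_j$ with all $A_i\in\mathcal A$ is bad. Choose one with $j$ least, and put $P=A_0$ and $Q=A_1J\cdots JA_j$. □

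Let $J$ be minimal outside $\mathcal A$ under vertex deletion, and let $x,y$ be two of its vertices. For $A\in\mathcal A$, form

$$\langle P\,J_1\cdots J_m\,A\,Q\rangle,\tag{4}$$

with one copy of $J$ for each edge $aa'$ of $\Gamma$. Put the vertex $x$ of that copy in $W_a$ and its vertex $y$ in $W_{a'}$. Distribute the vertices of $A$ among the sets $W_a$, and let $W_0$ be the rest. If $S$ is independent, every copy of $J$ loses a vertex and the result is good. If $S$ contains an edge, $\langle PJQ\rangle$ remains. Thus (4) is an encoding whenever the sets $W_a$ are connected. The pieces $P$, $J$ and $Q$ do not depend on $\Gamma$.

**Theorem 3.3.** *If a nonempty finite set $\mathcal F$ of connected chordal graphs is wild, then $\mathrm{Max}(\mathcal F)$ is NP-hard.*

**Proof.** In each case $\Pi$ contains all complete graphs, so it suffices to construct encodings.

(a) A piece is a chordal graph together with a set of further vertices, called roots. To form $\langle P\rangle$, make the roots a clique and join it to the graph. Concatenation is disjoint union, and $\mathcal A_0$ consists of the pieces whose graph has no edges. A member of $\mathcal F$ is a bad piece. A minimal $J\notin\mathcal A$ has at least two vertices, and it has no roots because it is not a concatenation of smaller pieces. In (4), let $A$ supply one root to each $W_a$. This root makes $W_a$ connected.

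(b) We may assume that (a) fails. A piece is a bipartite graph whose sides are called roots and leaves, and $\langle P\rangle$ is formed by making the roots a clique. Concatenation is disjoint union, and $\mathcal A_0$ consists of the pieces of maximum degree at most one. Some complete bipartite piece is bad. Every minimal $J\notin\mathcal A$ is connected and has at least three vertices.

If some minimal $J$ has two roots, take them as $x,y$ in (4), with $A$ empty. Then each $W_a$ is a clique.

Otherwise the only minimal $J$ is a star with one root and $q\ge2$ leaves, and $\mathcal A$ consists of all pieces whose roots have degree less than $q$. Take the vertices of $\Gamma$ as leaves. For each edge, take a root adjacent to its two ends and to $q-2$ new leaves. Placing this piece between $P$ and $Q$ gives an encoding with $W_a=\{a\}$.

(c) Consider a long thick path $\dots,X_{-1},X_0,X_1,\dots$ whose cliques have at least $h$ vertices. An *insertion* is a graph added so that the result is chordal, each new vertex being joined to at least one of $X_{-3},\dots,X_3$, joined to or apart from each of these, and apart from all other $X_i$. It is *good* if the result is in $\Pi$, and *bad* otherwise. The members of $\mathcal F$ are connected and have at most $h$ vertices. So goodness does not depend on the sizes of the cliques, nor on the length, provided that the path extends at least $h+4$ cliques each way.

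There is a bad insertion each of whose vertices is good by itself. If a vertex joined only to $X_0$ is good, take a member of $\mathcal F$ joined only to $X_0$. Otherwise represent the vertices of $X_i$ by the interval $[i-\frac12,i+\frac12]$. For $i=-2,0,2$, insert a clique $Y_i$ of $h$ copies of $[i-1,i+1]$. A single new vertex merely enlarges $X_i$, so it is good. However,

$$\dots,X_{-3},Y_{-2},Y_0,Y_2,X_3,\dots$$

is a thick path in which a vertex of $X_0$ is joined only to $Y_0$. Hence the whole insertion is bad.

Pass to a minimal bad subset $J$ of this insertion. It has two distinct vertices $x,y$. Take a thick path with cliques of size $h+|V(\Gamma)|$. Insert a copy of $J$ for each edge $aa'$, at positions at least $2h+10$ from each other and from the ends, and put its $x$ in $W_a$ and its $y$ in $W_{a'}$. Also give each $W_a$ its own vertex in every clique of the path, which makes $W_a$ connected. The graph is chordal, being glued along cliques from chordal parts. A member of $\mathcal F$ can meet at most one insertion, so this is an encoding.

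(d) A piece is a finite sequence of subsets of $Y$. The graph $\langle P\rangle$ is induced in $F_n$ by $Z$ and these subsets, placed in successive layers. Let $\mathcal A_0$ consist of the sequences whose terms have at most one element. The one-term piece $Y$ is bad, so there is a minimal one-term piece $J\subseteq Y$ outside $\mathcal A$.

Some distinct $x,y\in J$ satisfy $x\to y$. Otherwise $J$ is independent by (1), and splitting it into singletons would leave $\langle PJQ\rangle$ unchanged, although it turns a bad piece into a good one. In (4), let $A$ supply to each $W_a$ a term $\{x\}$ followed by a term $\{y\}$. These two vertices are adjacent and the columns are cliques, so $W_a$ is connected. □

Condition (d) does not follow from the others. Let $\mathcal F$ consist of the claw $K_{1,3}$ and the family of Corollary 2.4 for $k=3$. Then (a), (b) and (c) fail. Take $Z=\emptyset$, and as layer $i$ take the four intervals

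$$[0,i],\quad[i-\tfrac14,\,n+i+\tfrac14],\quad[i+\tfrac14,\,n+i-\tfrac14],\quad[n+i,\,2n+1].$$

Three cliques cover the whole graph. Each layer is a claw. Any claw needs two nested intervals of the middle two forms, and these occur only within a layer. So this is a twist.

## 4. One forbidden subgraph

We write $+$ for disjoint union and $tJ$ for the union of $t$ disjoint copies of $J$. If $H$ is not chordal, $\mathrm{Max}(\{H\})$ is trivial.

**Theorem 4.1.** *Let $H$ be a nonempty chordal graph, not necessarily connected. If $H=tK_r$ or $H=tP_3$ for some $t,r\ge1$, then $\mathrm{Max}(\{H\})$ is solvable in polynomial time. Otherwise it is NP-hard.*

**Proof.** First let $H$ be connected. If $\{H\}$ is tame, then $H$ is an induced subgraph of a complete split graph, of a thick path and of a spider. By the first, $H$ is complete or is a nonempty clique joined to an independent set of size at least two. In the latter case the independent set has size two, since thick paths have no claw. The clique has size one, since nonadjacent vertices of a spider have at most one common neighbor. Thus $H$ is $K_r$ or $P_3$.

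Conversely, $\{K_r\}$ is tame, because each of (a)–(d) puts all complete graphs in $\Pi$. For $\{P_3\}$ only (d) needs checking. If $y\to y'$ holds and $y'\to y$ fails, the thin set $\{(y,1),(y',2),(y,3)\}$ induces $P_3$. So $\to$ is symmetric, and by (1) it agrees with adjacency in $F$ on distinct vertices. Placing the vertices of $Y$ in distinct layers then reproduces $F$, so there is no twist. Theorems 2.3 and 3.3 now settle connected $H$.

Next let $H=tJ$, where $J$ is $K_r$ or $P_3$. Each induced copy of $J$ occupies a subtree of $T$, and two copies are apart exactly when their subtrees are disjoint. Hence $U$ is $H$-free exactly when at most $t-1$ nodes suffice to meet the subtrees of all copies of $J$ in $U$. For $J=K_r$ this is the characterization of Hell, Klein, Nogueira and Protti [7]. We try all choices of these nodes, keep every vertex whose subtree contains one of them, and solve $\mathrm{Max}(\{J\})$ on the rest.

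For the remaining graphs, suppose that $H=H'+J$ with $J$ connected. A graph $G+J$ contains $H$ exactly when $G$ contains $H'$. One direction is clear. For the other, consider the image of the component $J$ of $H$. If it lies in the added graph, it fills that graph, and $H'$ lies in $G$. If it lies in $G$, the components lying in the added graph can be moved into it. Adding a sufficiently heavy copy of $J$ therefore reduces $\mathrm{Max}(\{H'\})$ to $\mathrm{Max}(\{H\})$.

So $H$ is hard whenever some union of its components is hard. It remains to treat $K_r+P_3$, and $K_r+K_s$ with $r<s$. In both constructions $V(\Gamma)$ is made a clique of optional vertices. Both graphs are built from it by repeatedly adding a vertex whose neighbors form a clique, so they are chordal.

*The graph $K_r+P_3$.* For each edge $e$, take a compulsory clique $Q_e$ of size $r$ joined to $V(\Gamma)$. For each end $x$ of $e$, take an optional clique $P_{e,x}$ of size $r$ joined to $Q_e$ and to $V(\Gamma)-\{x\}$.

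A solution cannot meet both $P_{e,x}$ and $P_{e,y}$, since this gives a $P_3$ through $Q_e$ that is apart from another $Q_f$. Nor can it contain $x$ and all of $P_{e,x}$, since $x$ is the middle of a $P_3$ with ends in two other cliques $Q_f,Q_g$. If it keeps $S\subseteq V(\Gamma)$, and $S$ spans $m_S$ edges, then its number of optional vertices is at most

$$|S|-m_S+r|E(\Gamma)|\le\alpha(\Gamma)+r|E(\Gamma)|.$$

To attain this bound, keep a maximum independent set $S$ and, for each $e$, one $P_{e,x}$ with $x\notin S$. The result is $S$ joined to a disjoint union of cliques. Every induced $P_3$ contains a vertex adjacent to all others, so the result is $H$-free.

*The graph $K_r+K_s$ with $r<s$.* Take a compulsory clique $Q$ of size $s-1$ joined to $V(\Gamma)$. For each edge $e=xy$, take an optional path $v_{e,x},u_{e,x},u_{e,y},v_{e,y}$ joined to a compulsory clique $Q_e$ of size $s-2$. Join $Q_e$, $u_{e,x}$ and $u_{e,y}$ to $V(\Gamma)$. For each end $x$, join $v_{e,x}$ to a compulsory clique $P_{e,x}$ of size $r-1$, and join both to $V(\Gamma)-\{x\}$.

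Let $\Gamma'$ arise from $\Gamma$ by replacing each edge $e=xy$ with the path $x,v_{e,x},u_{e,x},u_{e,y},v_{e,y},y$. Then $\alpha(\Gamma')=\alpha(\Gamma)+2|E(\Gamma)|$. We claim that a set of optional vertices can be kept exactly when it is independent in $\Gamma'$.

Two consecutive inner vertices of a path form with $Q_e$ a $K_s$ that is apart from $Q$, and $Q$ contains $K_r$. If $x$ and $v_{e,x}$ are both kept, then $Q\cup\{x\}$ and $P_{e,x}\cup\{v_{e,x}\}$ induce $H$.

Conversely, if the kept set is independent in $\Gamma'$, then every remaining $K_s$ contains some $x\in V(\Gamma)$. The remaining nonneighbors of $x$ form the cliques $P_{e,x}$, which are pairwise apart and have only $r-1$ vertices each. Hence $H$ does not occur. □
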